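# Anchors and facets of the clique-connecting forest polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cornaz obtained facets of the clique-connecting forest polytope from a vertex, through nondegenerate facets of a stable set polytope, and from a clique, through complete sets. We prove one theorem containing both constructions, the second after a necessary correction. The clique may be replaced by any *anchor*, a connected graph whose rank inequality is a facet of its own polytope, and the edges leaving it may carry nonnegative weights. Under a condition on the support of these weights, met in both earlier cases, we obtain a necessary and sufficient facet criterion. We characterize the anchors that are chordal or have a universal vertex, and we show that nontrivial connected complements of color-critical graphs are anchors. We answer both of Cornaz's open questions: there are other rank facets, and degenerate stable set facets exist, the smallest having eight nonzero coefficients. Finally, we describe the polytope completely when each block is triangle-free or is complete with at most two cut vertices.

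**Keywords.** Graph coloring, polytope, facet, stable set, chordal graph.

**Mathematics Subject Classification.** 05C15, 90C27, 90C57.

## 1. Introduction

All graphs are finite and simple. Given a graph $G=(V,E)$ and $U\subseteq V$, we write $G_U$ for the subgraph induced by $U$, $E(U)$ for its edge set, and $\delta(U)$ for the set of edges with exactly one end in $U$. The complement of $G$ is $\overline G$, and its stable set polytope is $\mathrm{STAB}(G)$.

An acyclic set $F\subseteq E$ is a *clique-connecting forest* if the vertex set of every component of $(V,F)$ is a clique. These components, isolated vertices included, are the *trees* of $F$. From now on, *forest* always means clique-connecting forest. Let $P(G)$ be the convex hull of the incidence vectors of the forests. The *rank* $r(Q)$ of $Q\subseteq E$ is the largest size of a forest contained in $Q$.

Let $\theta(U)$ be the least number of cliques covering $U$, which is the chromatic number of $\overline G_U$. Then $r(E(U))=|U|-\theta(U)$, and this ties $P(G)$ to graph coloring [4,5]. In particular, $P(G)$ satisfies

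$$x(E(U))\le |U|-\theta(U)\qquad\text{for } U\subseteq V. \tag{1}$$

For complete $G$, $P(G)$ is the usual forest polytope, and for triangle-free $G$ it is the matching polytope. By theorems of Edmonds [6,7], it is described by (1) and nonnegativity in both cases. Pulleyblank and Edmonds [11] determined the facets in the second case.

For general graphs, Cornaz [4] gave two facet theorems. His Theorem 3.4 states that a nontrivial facet of $\mathrm{STAB}(\overline G_{N(u)})$, written on the edges at $u$, is a facet of $P(G)$ provided that it is *nondegenerate*. His Theorem 3.9 gives facets $x(Q)\le |K|-1$, where $K$ is a clique and $Q\supseteq E(K)$ is a *$K$-complete set*. He asked whether degenerate facets exist, and whether $P(G)$ has rank facets other than those in his paper.

We study the inequalities

$$x(E(U))+\sum_{e\in\delta(U)}b_ex_e\le |U|-k \tag{2}$$

with $b\ge0$. Here either $|U|=1$ and $k=0$, or $G_U$ is an anchor and $k=\theta(U)$. Section 2 shows that anchors form a much larger class than complete graphs. Our main result, Theorem 3.3, decides when (2) is a facet, assuming that the support of $b$ is *$k$-free*. This assumption is automatic when $|U|=1$, and also when (2) is valid with 0-1 coefficients.

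For $|U|=1$, we find that nondegeneracy is necessary as well as sufficient, and that each degenerate pair costs exactly one dimension. We also show that the degenerate pairs of a facet can form any prescribed graph. For 0-1 coefficients, we extend the complete set theorem from cliques to all anchors. This includes a correction, since the definition in [4] admits invalid inequalities. Section 4 shows that, apart from nonnegativity, these facets are the only ones when every block is triangle-free or is complete with at most two cut vertices.

## 2. Anchors

A forest or stable set is *tight* for an inequality if its incidence vector satisfies it with equality. The polytopes $P(G)$ and $\mathrm{STAB}(G)$ are full-dimensional and come from families closed under taking subsets. So each facet other than a nonnegativity constraint has the form $ax\le\beta$ with $a\ge0$ and $\beta>0$. A valid inequality of this form is a facet if and only if the incidence vectors of its tight sets span the whole space. In particular, it remains a facet when the variables outside its support are deleted.

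**Definition 2.1.** A connected graph $H$ with at least one edge is an *anchor* if (1) with $U=V(H)$ defines a facet of $P(H)$.

In this section $H=(V,E)$ is connected, $E\neq\emptyset$ and $\theta=\theta(V)$. Call $a\in\mathbb R^E$ *balanced* if $a(F)$ is the same for all maximum forests $F$. Then $H$ is an anchor if and only if every balanced vector is constant.

A clique $C$ is *essential* if $\theta(V\setminus C)=\theta-1$. A clique containing an essential clique is essential. So is every member of a *minimum cover*, that is, of a family of $\theta$ cliques with union $V$. An edge lies in a maximum forest if and only if it lies in an essential clique. In an anchor every edge has this property, since otherwise its unit vector would be balanced and nonconstant.

**Lemma 2.2.** *Let $a$ be balanced.*

(i) *On the edges of an essential clique $C$ with $|C|\ge2$, the vector $a$ takes a single value $\lambda(C)$.*

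(ii) *If two members $C,C'$ of a minimum cover intersect, then both have at least two vertices and $\lambda(C)=\lambda(C')$.*

*Proof.* (i) Let $v\in C$. Take a spanning tree of $C\setminus\{v\}$ and a maximum forest of $H-C$. Adding any edge from $v$ to $C\setminus\{v\}$ gives a maximum forest of $H$. So any two edges of $C$ with a common end have the same weight, and (i) follows.

(ii) Let $v\in C\cap C'$. By minimality there are vertices $s\in C$ and $s'\in C'$ that are covered only once. Assign every vertex other than $v$ to one member containing it, and let $F$ consist of a spanning tree of each resulting class. Both $F\cup\{vs\}$ and $F\cup\{vs'\}$ are maximum forests, so $a_{vs}=a_{vs'}$. □

Part (c) of the next theorem is an analogue of Chvátal's theorem on $\alpha$-critical graphs [3]. For related facets of coloring formulations with one variable per stable set, see Hansen, Labbé and Schindl [9].

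**Theorem 2.3.** *Let $H$ be connected with at least one edge.*

(a) *If $H$ has a universal vertex, then $H$ is an anchor if and only if every edge lies in an essential clique.*

(b) *If $H$ is chordal, then $H$ is an anchor if and only if every edge lies in an essential clique and no cut vertex lies in a maximum stable set.*

(c) *If adding any missing edge to $H$ lowers $\theta$, then $H$ is an anchor. This applies when $H$ is complete and when $\overline H$ is color-critical (every proper subgraph has smaller chromatic number).*

*Proof.* We have seen that the condition on edges is necessary. Throughout, $a$ is a balanced vector.

(a) Let $u$ be universal and let $F$ be a maximum forest. Adding $u$ to the vertex set of each tree gives a minimum cover whose members all intersect. By Lemma 2.2, every edge of $F$ has weight $a(F)/(|V|-\theta)$. This number does not depend on $F$, and every edge lies in some $F$. So $a$ is constant.

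(b) Chordal graphs are perfect, so $\theta(U)$ is the stability number of $H_U$ for every $U$ (see [12]).

*Necessity.* Suppose that a maximum stable set $S$ contains a cut vertex $v$. Write $H=H_1\cup H_2$, where the two graphs share only $v$ and both have edges. A forest has at most $|V(H_i)\setminus S|$ edges in $H_i$. These two bounds add up to $|V|-\theta$, so every maximum forest attains both. Hence the incidence vector of $E(H_1)$ is balanced and nonconstant.

*Sufficiency.* We first prove a claim.

*Claim. Let $Z$ be a clique with $\theta(V\setminus Z)=\theta$, and let $v\in Z$. If essential cliques $C,C'$ contain $v$ and meet different components of $H-Z$, then $\lambda(C)=\lambda(C')$.*

Let $A$ be the vertex set of the component meeting $C$, and let $A'=V\setminus(Z\cup A)$. No clique meets both sets, and $\theta(A)+\theta(A')=\theta$. So every minimum cover consists of $\theta(A)$ cliques meeting $A$ and $\theta(A')$ cliques meeting $A'$. Put

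$$Y=\{z\in Z:\theta(A\cup\{z\})=\theta(A)\},$$

and define $Y'$ from $A'$ in the same way. In any minimum cover, the members meeting $A$ lie in $A\cup Y$, and the others lie in $A'\cup Y'$. Each of $C,C'$ belongs to a minimum cover, so $v\in Y\cap Y'$.

A stable set contains at most one vertex of $Y$, so perfection gives $\theta(A\cup Y)=\theta(A)$. Let $\mathcal A$ be a cover of $A\cup Y$ by $\theta(A)$ cliques, and choose $L\in\mathcal A$ containing $v$. Define $\mathcal A'$ and $L'$ likewise. Then $\mathcal A\cup\mathcal A'$ is a minimum cover, so $\lambda(L)=\lambda(L')$.

Now take a minimum cover containing $C$, and replace its members meeting $A'$ by $\mathcal A'$. The result is a minimum cover containing $C$ and $L'$, so $\lambda(C)=\lambda(L')$. Symmetrically, $\lambda(C')=\lambda(L)$. The claim follows.

Since $H$ is connected and each edge lies in an essential maximal clique, it remains to show that $\lambda(C)=\lambda(C')$ for essential maximal cliques $C\ne C'$ with a common vertex $v$. Take a clique tree of $H$: a tree on the maximal cliques in which those containing any given vertex form a subtree [2]. We use induction on the length of the path from $C$ to $C'$. All its nodes contain $v$.

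If the path has an essential inner node, induction applies. If it has an inner node $Z$ that is not essential, then $Z$ separates $C\setminus Z$ from $C'\setminus Z$, and the claim applies. Finally, let $C$ and $C'$ be adjacent in the tree. If they share an edge, we are done. Otherwise $C\cap C'=\{v\}$ separates them, so $v$ is a cut vertex. It lies in no maximum stable set, and the claim applies with $Z=\{v\}$.

(c) It suffices to show that $a_{vs}=a_{vt}$ for any two edges $vs,vt$.

Suppose that $st\notin E$. Partition $H+st$ into $\theta-1$ cliques. One class $C$ must contain both $s$ and $t$. If $v\in C$, replace $C$ by $C\setminus\{s\}$ and $C\setminus\{t\}$. This gives a minimum cover of $H$, and Lemma 2.2 yields $a_{vs}=a_{vt}$. If $v$ lies in another class $L$, replace $C$ by $C\setminus\{s\}$ and $\{v,s\}$. This yields $a_{vs}=\lambda(L)$, and symmetrically $a_{vt}=\lambda(L)$.

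Such a partition also shows that $\{z\}$ is essential for every vertex $z$ that is not universal. Now suppose that $st\in E$. If one of $v,s,t$ is not universal, then $\{v,s,t\}$ is essential. Otherwise these three vertices can be added to any essential clique. In both cases Lemma 2.2(i) applies. □

The conditions in (b) can be tested in polynomial time, since maximal cliques and maximum stable sets of chordal graphs can be computed in polynomial time.

## 3. Facets

We return to an arbitrary graph $G=(V,E)$ and fix a nonempty $U\subseteq V$. Each edge of $\delta(U)$ has an *inner* end in $U$ and an *outer* end. For a forest $F$, let $i(F)$ be the number of its trees whose vertices all lie in $U$.

**Definition 3.1.** Let $B\subseteq\delta(U)$.

(i) The *conflict graph* $\Gamma_B$ has vertex set $B$. Two members are nonadjacent exactly when their outer ends are distinct and all their ends together form a clique of $G$.

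(ii) The set $B$ is *$k$-free* if $i(F)\ge k$ for every forest $F\subseteq E(U)\cup B$.

For $U=\{u\}$, the graph $\Gamma_{\delta(u)}$ is a copy of $\overline G_{N(u)}$. Every set is $0$-free. If no outer end of $B$ has a neighbor in a set $W\subseteq U$, then $B$ is $\theta(W)$-free, because the trees meeting $W$ stay inside $U$.

Let $M$ be a nonempty stable set of $\Gamma_{\delta(U)}$, and let $X$ be its set of inner ends. The union of $M$, a spanning tree of the clique $X$ and a maximum forest of $G_{U\setminus X}$ is a forest. We denote it by $F_M$. It satisfies

$$|F_M\cap E(U)|=|U|-1-\theta(U\setminus X). \tag{3}$$

**Lemma 3.2.** *Let $b\in\mathbb R_+^B$ satisfy $b(M)\le1$ for every stable set $M$ of $\Gamma_B$. Then every forest $F\subseteq E(U)\cup B$ satisfies*

$$|F\cap E(U)|+b(F\cap B)\le |U|-i(F).$$

*Proof.* Consider a tree with $t\ge1$ vertices in $U$. Root it in $U$, and charge each edge to its end farther from the root. All coefficients are at most 1, so the edges charged to vertices of $U$ contribute at most $t-1$. The other edges lie in $B$, have distinct outer ends and lie in one clique. So they form a stable set of $\Gamma_B$ and contribute at most 1. There are no such edges if the tree lies inside $U$. Summing over the trees gives the result. □

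We can now prove the main theorem. In the anchor case it concerns liftings of (1), in the sense that goes back to Padberg [10].

**Theorem 3.3.** *Let $b\in\mathbb R_+^{\delta(U)}$ have support $B$. Assume either that $G_U$ is an anchor and $k=\theta(U)$, or that $|U|=1$, $k=0$ and $B\ne\emptyset$. Assume also that $B$ is $k$-free. Let $D$ be the set of edges lying in no forest tight for (2).*

(i) *Inequality (2) is valid for $P(G)$ if and only if $bx\le1$ is valid for $\mathrm{STAB}(\Gamma_B)$.*

(ii) *If $B=\emptyset$ or $bx\le1$ defines a facet of $\mathrm{STAB}(\Gamma_B)$, then $D$ is disjoint from $E(U)\cup B$, and (2) defines a face of dimension $|E|-1-|D|$. So it defines a facet if and only if $D=\emptyset$.*

(iii) *In all other cases, (2) does not define a facet.*

*Proof.* Let $M$ be a nonempty stable set of $\Gamma_B$, with set of inner ends $X$. Freeness gives $\theta(U\setminus X)=i(F_M)\ge k$. The reverse inequality holds under either assumption on $U$. By (3),

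$$|F_M\cap E(U)|=|U|-k-1. \tag{4}$$

(i) If (2) is valid, applying it to $F_M$ gives $b(M)\le1$. The converse follows from Lemma 3.2 and freeness, since deleting the edges outside $E(U)\cup B$ from a forest leaves a forest.

(ii) By hypothesis, the stable sets $M$ with $b(M)=1$ span $\mathbb R^B$, and by (4) their forests $F_M$ are tight. In the anchor case the maximum forests of $G_U$ are tight too. So the face is nonempty and $D$ misses $E(U)\cup B$.

Let $ax=\beta$ hold on the face, and put $\lambda=\beta/(|U|-k)$. We determine $a$ outside $D$.

- In the anchor case, the restriction of $a$ to $E(U)$ is balanced, so it is constant with value $\lambda$. In the other case $E(U)=\emptyset$.
- If $b(M)=1$, then (4) gives $a(M)=\beta-\lambda(|U|-k-1)=\lambda b(M)$. These sets span $\mathbb R^B$, so $a=\lambda b$ on $B$.
- An edge $e\notin E(U)\cup B\cup D$ lies in a tight forest $F$. The forest $F\setminus\{e\}$ is also tight, so $a_e=0$.

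Thus every equation of the face is a linear combination of (2), taken with equality, and the equations $x_e=0$ for $e\in D$. These $1+|D|$ equations hold on the face and are independent. This gives the dimension.

(iii) By (i), we may assume that $bx\le1$ is valid but that its tight stable sets do not span $\mathbb R^B$. Choose a nonzero $h\in\mathbb R^B$ orthogonal to all of them. For small $\varepsilon>0$, both vectors $b\pm\varepsilon h$ are positive on $B$ and satisfy the condition in (i). Then (2) is the average of two different valid inequalities with the same positive right-hand side, so it is not a facet. □

We first apply the theorem with $|U|=1$. Following [4], a facet is *nontrivial* if it has at least two nonzero coefficients. Let $ax\le\alpha$ be a nontrivial facet of a stable set polytope. A *degenerate pair* is a pair of nonadjacent vertices meeting every tight stable set. The facet is *degenerate* if it has such a pair.

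A nontrivial facet lies in neither $x_v=0$ nor $x_v=1$. So each vertex belongs to some tight set and is avoided by another. Both vertices of a degenerate pair $\{v,w\}$ have positive coefficients: if $a_w=0$, deleting $w$ from a tight set avoiding $v$ would give a tight set avoiding both.

**Corollary 3.4.** *Let $ax\le\alpha$ be a nontrivial facet of $\mathrm{STAB}(\overline G_{N(u)})$ with exactly $d$ degenerate pairs. Then $\sum_{v\in N(u)}a_vx_{uv}\le\alpha$ defines a face of $P(G)$ of dimension $|E|-1-d$.*

*Proof.* Apply Theorem 3.3 with $b=a/\alpha$. We show that $D$ is the set of degenerate pairs, which are edges of $G$.

Every edge at $u$ lies in a tight star. If an edge not at $u$ is not a degenerate pair, some tight stable set avoids both its ends, and the edge can be added to the corresponding star.

Now suppose that a degenerate pair $vw$ lies in a tight forest $F$. The neighbors of $u$ in $F$ form a tight stable set $S$, which contains $v$, say. Then $w\notin S$, because $F$ is acyclic. But $w$ lies in the tree of $u$, so $S\cup\{w\}$ is stable in $\overline G_{N(u)}$. Its weight exceeds $\alpha$, a contradiction. □

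The next theorem answers Open problem 1 of [4]. The graphs used are close to the stretched cliques whose rank facets were studied, for another purpose, by Au and Tunçel [1].

**Theorem 3.5.** (i) *For every graph $J$ on $m\ge1$ vertices, there is a graph on $3m+2$ vertices whose stable set polytope has a facet with all coefficients 1 and whose degenerate pairs are exactly the edges of a copy of $J$.*

(ii) *Every degenerate facet has at least eight nonzero coefficients, and eight is attained by a line graph.*

*Proof.* (i) Let $V(J)=\{1,\dots,m\}$. Take vertices $p_0,\dots,p_m$, $q_0,\dots,q_m$ and $W=\{w_1,\dots,w_m\}$, with the following edges:

- $\{q_0,\dots,q_m\}$ is a clique;
- $p_0$ is adjacent to $q_0,p_1,\dots,p_m$;
- $w_i$ is adjacent to $p_i$ and $q_i$ for $1\le i\le m$;
- $p_i$ is adjacent to $p_j$ for $ij\in E(J)$.

A stable set avoiding $p_0$ is covered by the clique $\{q_0,\dots,q_m\}$ and the $m$ edges $p_iw_i$. A stable set containing $p_0$ is covered by $\{p_0\}$ and the $m$ edges $q_iw_i$. So $\sum_vx_v\le m+1$ is valid.

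The sets $W\cup\{p_0\}$ and $W\cup\{q_0\}$ are tight. For each $i\ge1$, so are the three sets obtained from $W$ by replacing $w_i$ with

$$\{p_i,q_0\},\qquad \{p_0,q_i\},\qquad \{p_i,q_i\}. \tag{5}$$

If a vector $y$ has the same sum on all these sets, then $y_{p_0}=y_{q_0}$ and $y_{w_i}=y_{p_i}=y_{q_i}=y_{q_0}$. So the inequality is a facet.

Let $ij\in E(J)$, and let $S$ be a tight set avoiding $w_i$ and $w_j$. It meets each of the $m+1$ cliques that cover it above. So it contains $\{p_i,p_j\}$ or $\{q_i,q_j\}$, which is impossible. Hence $\{w_i,w_j\}$ is degenerate.

No other pair is degenerate. If $ij\notin E(J)$, then $(W\setminus\{w_i,w_j\})\cup\{p_i,p_j,q_0\}$ is tight. A pair $\{w_i,z\}$ with $z\notin W$ is avoided by one of the three sets given by (5). A nonadjacent pair outside $W$ is avoided by $W\cup\{p_0\}$ or by $W\cup\{q_0\}$.

(ii) For $J=K_2$, the graph above has eight vertices. It is the line graph of the union of three internally disjoint paths, of lengths 2, 3 and 3, with common ends. The facet is one of Edmonds' odd set inequalities.

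For the lower bound, let $\{v,w\}$ be a degenerate pair, and restrict the graph to the $n$ vertices of the support. Every tight set is now a maximal stable set. The vertices $v$ and $w$ have no common neighbor, since it would lie in no tight set.

If $N(v)$ were a clique, every tight set would meet $N(v)\cup\{v\}$ exactly once. The facet would then be the inequality of this clique, whose support misses $w$. So $N(v)$ is not a clique, and neither is $N(w)$. In particular $n\ge6$.

Suppose that $n\le7$. The set $Z$ of vertices outside $\{v,w\}\cup N(v)\cup N(w)$ has at most one element, so at most one tight set contains both $v$ and $w$. A tight set containing $v$ but not $w$ consists of $v$ and a maximal stable set of the graph on $N(w)\cup Z$. This graph has at most three vertices and is not complete, so it has at most two maximal stable sets. The same holds with $v$ and $w$ exchanged. There are thus at most five tight sets, whereas a facet needs at least $n$. □

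We turn to complete sets. In [4], $Q\supseteq E(K)$ is called $K$-complete if it is maximal subject to three conditions on $B=Q\setminus E(K)$:

- $B\subseteq\delta(K)$;
- edges of $B$ with the same inner end have nonadjacent outer ends;
- each outer end of $B$ has a non-neighbor in $K$ that meets no edge of $B$.

These conditions are necessary for $r(Q)=|K|-1$. Contrary to [4, Proposition 3.7], they are not sufficient.

**Example 3.6.** Let $G$ be the complete graph on $\{u,v,v',w,w'\}$ minus the edges $uv$ and $uv'$. Take $K=\{u,w,w'\}$ and $Q=E(K)\cup\{wv,w'v'\}$. Then $Q$ is maximal subject to the three conditions. But the forest $\{vw,ww',w'v'\}$ violates $x(Q)\le2$.

The facet proof in [4] is correct if complete sets are instead defined as the maximal sets of rank $|K|-1$ containing $E(K)$. The next corollary describes those sets and extends the result to every anchor.

**Corollary 3.7.** *Let $G_U$ be an anchor, $k=\theta(U)$, $E(U)\subseteq Q\subseteq E$ and $B=Q\setminus E(U)$. The inequality $x(Q)\le|U|-k$ is valid if and only if $B\subseteq\delta(U)$, $\Gamma_B$ is complete and $B$ is $k$-free. It defines a facet if and only if $Q$ is inclusionwise maximal with these properties.*

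*Proof.* The three properties imply validity by Theorem 3.3(i).

Conversely, suppose that the inequality is valid. An edge disjoint from $U$ can be added to a maximum forest of $G_U$, so $B\subseteq\delta(U)$. By (3), a nonempty stable set $M$ of $\Gamma_B$ gives $|F_M|\ge|U|-k-1+|M|$, so $|M|=1$. Every forest $F\subseteq Q$ has at least $|U|-i(F)$ edges, so $i(F)\ge k$.

Theorem 3.3(ii) now applies, with $b=1$ on $B$. An edge $e\notin Q$ lies in a tight forest if and only if $r(Q\cup\{e\})>r(Q)$. So $D=\emptyset$ exactly when $Q$ is maximal. □

For a clique $K$, freeness has a simple form: $B$ is $1$-free if and only if it contains no matching whose outer ends dominate $K$. Indeed, if $i(F)=0$, choosing one edge of $B$ in each tree meeting $K$ gives such a matching. Conversely, given the matching, join each unmatched vertex of $K$ to the inner end of a matching edge whose outer end is adjacent to it.

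If $G_U$ is connected, $|U|\ge2$ and $\overline G_U$ is color-critical, then each vertex of $U$ is isolated in some maximum forest of $G_U$. So $Q=E(U)$ is already maximal, and (1) is a facet of $P(G)$ whatever the rest of $G$ may be.

In the following situation we obtain every lifting of (1), with no restriction on the coefficients and no nondegeneracy hypothesis.

**Corollary 3.8.** *Let $G_U$ be an anchor with $\delta(U)\neq\emptyset$, and let $k=\theta(U)$. Suppose that the set $W$ of vertices of $U$ with no neighbor outside $U$ satisfies $\theta(W)=k$. Apart from nonnegativity constraints, the facets of $P(G)$ containing all maximum forests of $G_U$ are exactly the inequalities (2) for which $bx\le1$ is a facet of $\mathrm{STAB}(\Gamma_{\delta(U)})$.*

*Proof.* Such a facet of $P(G)$ has a constant positive coefficient on $E(U)$ and vanishes on the edges disjoint from $U$. So it has the form (2). Every subset of $\delta(U)$ is $k$-free, and edges disjoint from $U$ never belong to $D$.

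Assume that (2) is valid, and let $e\in\delta(U)\setminus B$. If $e$ lies in a stable set $M$ of $\Gamma_{\delta(U)}$ with $b(M)=1$, then $F_M$ is tight, so $e\notin D$. Otherwise, by Theorem 3.3(i), we can increase $b_e$ slightly without losing validity, so $e\in D$.

Hence (2) is a facet if and only if the tight stable sets inside $B$ span $\mathbb R^B$ and every other member of $\delta(U)$ lies in a tight stable set. Together, these conditions say that the tight stable sets span $\mathbb R^{\delta(U)}$. □

**Example 3.9.** Let $G_U$ consist of two triangles $cpq$ and $cp'q'$. It is an anchor by Theorem 2.3(b). Form $G$ by adding a path $pzz'p'$. Corollary 3.8 gives the rank facet

$$x(E(U))+x_{pz}+x_{p'z'}\le3.$$

Its support is neither contained in a star nor the edge set of an induced subgraph. It is not a complete set inequality of [4], because $G$ has no clique of size four. This answers the second question of [4].

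If instead we join $p$ to all vertices of a new copy of $\overline H$, for any graph $H$, then $\Gamma_{\delta(U)}$ is a copy of $H$. Every facet $bx\le1$ of $\mathrm{STAB}(H)$, degenerate or not, then gives a facet $x(E(U))+bx\le3$.

## 4. A complete description

Let $R(G)$ be the set of $x\ge0$ satisfying (1), so that $P(G)\subseteq R(G)$. Equality passes to induced subgraphs: as rank is monotone, we can extend a vector by zeros without violating (1).

**Lemma 4.1.** *Let $G$ consist of a clique $K$ and two pendant edges $pp'$, $qq'$, where $p,q\in K$ are distinct. Then $R(G)=P(G)$.*

*Proof.* Let $x\in R(G)$ and $T=K\setminus\{p,q\}$. Put $y_p=1-x_{pp'}$, $y_q=1-x_{qq'}$, and $y_v=1$ for $v\in T$. Applying (1) to subsets of $K$ together with pendant vertices gives

$$x_{pq}\le\min(y_p,y_q),\qquad x(E(Z))\le y(Z)-1\quad\text{for } Z\subseteq K \text{ meeting } T. \tag{6}$$

These are the generalized subtour inequalities of the Steiner tree problem [8].

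Let $c\in\mathbb Z_+^E$. It suffices to show that some forest has weight at least $cx$. Identify the sets $A\subseteq\{p,q\}$ with the corners of the unit square, and let $f(A)$ be the maximum weight of a forest in $E(T\cup A)$. We shall find an affine function $\ell$ such that

$$\sum_{e\in E(K)}c_ex_e\le\ell(y_p,y_q),$$

and such that $\ell=f$ at three corners whose convex hull contains $(y_p,y_q)$. Then $cx$ is at most a convex combination of the weights of three forests. Each consists of an optimal forest on $T\cup A$ and the pendant edges at $\{p,q\}\setminus A$.

For $1\le j\le\max_ec_e$, let $H_j$ be the graph on $K$ formed by the edges $e\ne pq$ with $c_e\ge j$. For each component $Z$ of $H_j-\{p,q\}$, let $Z^+$ consist of the vertices of $Z$ and their neighbors in $H_j$. Let $n_j$ be the number of these sets that contain both $p$ and $q$. Put

$$n=\sum_jn_j,\qquad m=|\{j:n_j\ge1\}|,\qquad\gamma=\max(c_{pq},m),$$

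$$\ell_0(y_p,y_q)=\sum_j\sum_Z\bigl(y(Z^+)-1\bigr).$$

By the greedy algorithm, $f(A)$ is the sum over $j$ of the rank of $\{e\in E(T\cup A):c_e\ge j\}$. At the corner $A$, the inner sum in $\ell_0$ equals the rank of the edge set of $H_j$ on $T\cup A$, except that it is larger by $\max(n_j-1,0)$ when $A=\{p,q\}$. Moreover, $p$ and $q$ are connected in $H_j$ exactly when $j\le m$. Hence $\ell_0=f$ at $\emptyset$, $\{p\}$ and $\{q\}$, while

$$f(\{p,q\})=\ell_0(1,1)-(n-m)+\max(c_{pq}-m,0)=\ell_0(1,1)+\gamma-n.$$

Let $s=\sum_{e\in E(K)\setminus\{pq\}}c_ex_e$. Summing (6) over all $j$ and all sets $Z^+$ gives

$$s+nx_{pq}\le\ell_0. \tag{7}$$

If, for each $j$, we first merge the sets containing both $p$ and $q$ into their union, we get instead

$$s+mx_{pq}\le\ell_0-(n-m)(y_p+y_q-1). \tag{8}$$

There are three cases.

- If $\gamma\ge n$, assume by symmetry that $y_p\le y_q$. By (6) and (7), we can take $\ell=\ell_0+(\gamma-n)y_p$, with corners $\emptyset,\{q\},\{p,q\}$.
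- If $\gamma<n$ and $y_p+y_q\le1$, then by (7) we can take $\ell=\ell_0$, with corners $\emptyset,\{p\},\{q\}$.
- If $\gamma<n$ and $y_p+y_q>1$, use the convex combination of (7) and (8) in which $x_{pq}$ has coefficient $\gamma$. It gives $\ell=\ell_0-(n-\gamma)(y_p+y_q-1)$, with corners $\{p\},\{q\},\{p,q\}$. □

The following description covers both complete graphs and triangle-free graphs. Its gluing step follows Chvátal's argument for clique cutsets [3].

**Theorem 4.2.** *Suppose that every block of $G$ is triangle-free, or is complete and contains at most two cut vertices of $G$. Then $P(G)$ is described by $x\ge0$ and the inequalities (1) for which $G_U$ is an anchor.*

*Proof.* If (1) is a facet of $P(G)$, it is a facet of $P(G_U)$. After isolated vertices are removed, $G_U$ is connected, since otherwise (1) would be the sum of the inequalities of its components. So it suffices to prove $R(G)=P(G)$. We use induction on $|E|$, and we may assume that $G$ is connected.

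Suppose that $G=G_1\cup G_2$, where the two graphs share only a vertex $v$ and each has at least two edges. Form $G_i^+$ by adding a pendant edge $e_i$ to $G_i$ at $v$. The induction hypothesis applies to both graphs.

Let $x\in R(G)$, let $x^i$ be its restriction to $G_i$, and let $t_i$ be the largest number with $(x^i,t_i)\in R(G_i^+)$. Then $0\le t_i\le1$, and

$$t_i=r(E(U_i)\cup\{e_i\})-x(E(U_i))$$

for some $U_i\subseteq V(G_i)$ containing $v$. In a maximum forest of $G_{U_1\cup U_2}$, all edges at $v$ lie on one side, so the pendant edge can be added on the other side. Hence

$$t_1+t_2\ge r(E(U_1\cup U_2))+1-x(E(U_1\cup U_2))\ge1.$$

It follows that $(x^1,t_1)\in P(G_1^+)$ and $(x^2,1-t_1)\in P(G_2^+)$. Write these points as the means of two random forests, coupled so that exactly one contains its pendant edge. That forest has no other edge at $v$. Deleting the pendant edge and taking the union gives a random forest of $G$ with mean $x$. So $x\in P(G)$.

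Suppose now that there is no such decomposition. If $G$ is triangle-free, its forests are its matchings. Then (1) implies $x(\delta(v))\le1$ for all $v$, and $x(E(U))\le(|U|-1)/2$ for all $U$ of odd size. With $x\ge0$, these describe the matching polytope [6]. Otherwise $G$ has a complete block with at least three vertices, and exactly one edge hangs at each cut vertex of this block. Then $G$ is an induced subgraph of a graph as in Lemma 4.1. □

**Example 4.3.** The bound of two cut vertices cannot be raised to three. We use a familiar fractional point from facility location. Take the clique $K=\{s,p_1,p_2,p_3,t_1,t_2,t_3\}$, with a pendant edge at each $p_i$. Put $x=1/2$ on the pendant edges, the edges $sp_i$, and the edges $p_it_j$ with $i\ne j$. Put $x=0$ elsewhere.

Let $U$ contain $g$ of the $p_i$ and $h$ of the $t_j$. If $s\in U$, then $x(E(U))\le g+h$. If $s\notin U$ and $h\ge1$, then $x(E(U))\le(g+h\min(g,2))/2\le g+h-1$. In both cases $x(E(U))\le|U\cap K|-1\le r(E(U))$. In the remaining case only pendant edges contribute, and they form a forest. So $x\in R(G)$.

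Since $x(E)=6=r(E)$, a convex decomposition of $x$ could use only forests with four trees, contained in the support of $x$. In such a forest, $s,t_1,t_2,t_3$ all lie in the one tree without a pendant vertex. That tree needs at least two of the $p_i$, so the forest has at most one pendant edge. But $x$ gives the pendant edges total value $3/2$. Hence $x\notin P(G)$.

## 5. Conclusion

The two facet constructions of [4], once complete sets are corrected, are cases of one exact criterion that also applies to every anchor. Both questions of [4] have positive answers. For the graphs of Theorem 4.2, anchors account for all facets other than nonnegativity.

Two problems remain. Theorem 3.3 does not treat weighted liftings whose support is not $k$-free, and we know no combinatorial description of them. We also do not know how to characterize anchors among all perfect graphs, or among the complements of graphs that are only vertex-critical.
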